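\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tP}{\widetilde P}
\newcommand{\tL}{\widetilde L}
\newcommand{\tJ}{\widetilde J}

\title[The Fairness--Accuracy Frontier]{The Fairness--Accuracy Frontier of Matchmaking with Slowly Drifting Skills}
\author{Claude}
\date{Autonomous unpublished manuscript}

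\begin{document}

\begin{abstract}
A competitive platform wants accurate ratings and fair matches. In the mean-field model of Nozawa (2025) these two aims separate. We study them over all rating algorithms and all history-dependent matchmaking rules, for Gaussian autoregressive skills and Gaussian or Bradley--Terry outcomes. The results concern long-run averages in the limit of slow drift, with large populations and no sorting cost.
First, for duels we determine the exact frontier between the rating error $e$ and the hidden mismatch $h$, the posterior variance of the skill gap in the games played. In natural units it is $h-2/h=1/e$, $e\ge1$. The mean-field optimum is the endpoint with the best ratings and the largest hidden mismatch.
Second, separation also fails for the total mismatch, the mean-square skill gap: a system of finite leagues strictly beats every matchmaker that keeps opponents unpredictable.
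Third, for games between two teams with $n$ players in all, the least total mismatch compatible with error $e$ is $(\sqrt n+n/e)(1+O(n^{-1/2}))$, whereas such matchmakers cannot go below $n$.
\end{abstract}

\maketitle

\section{Introduction}

Online competitive platforms learn about their users from the same games that they are trying to make fair. A rating system estimates skills that change over time, and a matchmaker uses the estimates to choose the next games. A basic design question is whether these two components can be optimized one at a time.

Nozawa \cite{Nozawa25} gave a positive answer in a mean-field model of duels with drifting Gaussian skills. There the platform controls the gain and the scale of an Elo-type update and the correlation between opponents' ratings. With the best gain and scale, accuracy does not depend on that correlation. The platform should therefore make its ratings as accurate as possible and then sort by rating. This is a \emph{separation principle}.

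In that model an opponent is a fresh draw from the population, so the two players' rating errors are independent. A real platform also knows who has played whom. If two players have met often, the difference of their skills can be known better than either skill. Fairness depends only on the differences that are played, while accuracy depends on all directions in skill space.

This paper lets the platform use its whole history and finds that separation is replaced by a trade-off. For slow drift we compute the trade-off exactly for the hidden part of the mismatch in duels, and up to a factor $1+O(n^{-1/2})$ for the total mismatch in games with $n$ players. The results hold for win/loss outcomes as well as Gaussian ones. They do not contradict \cite{Nozawa25}, whose optimum is taken within its own class of controls. They show what is lost by staying in that class.

The method is to follow the full posterior precision matrix in place of a scalar accuracy. We derive balance laws for it that hold under every policy, and then construct policies that meet the resulting bounds. Technical estimates are proved in Appendix~\ref{app}.

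\subsection{Related Literature}
The paper draws on three lines of work.

\subsubsection*{Rating dynamics.}
Elo's algorithm \cite{Elo} in the Bradley--Terry model \cite{BT} has been studied through kinetic equations \cite{JJ} and Markov chains \cite{Aldous,CT,OTZ}. Zanetti \cite{Zanetti} proves tracking bounds for Elo with evolving skills. Our skill model and fairness criterion come from \cite{Nozawa25}. The closest later work is \cite{Nozawa26}. For fixed skills and ordinary Elo, it shows that forecasts on played games can be much better than forecasts on random pairs, and that balanced games carry little information about the overall skill scale. These papers analyze given algorithms or parametric families of controls. We optimize over all policies.

\subsubsection*{Bayesian ratings and matchmaking.}
TrueSkill \cite{TS} handles teams and scores a proposed match by its predicted draw probability. Like most scalable systems, it keeps a posterior that factorizes over players \cite{DPR}. The gains found here come from the correlations that such a posterior discards.

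\subsubsection*{Filtering and sensor scheduling.}
We use the posterior Cram\'er--Rao bound \cite{TMN} and the Brascamp--Lieb inequality \cite{BL}. One of our balance laws is a discrete form of the entropy balance of the Kalman--Bucy filter \cite{Duncan,MN}. Replacing a rapidly switching schedule by its average in a Riccati equation is standard in sensor scheduling \cite{LFD,CH}. The features special to matchmaking are that the cost is the size of the measured quantity, and that the measurements must be differences of skills.

\subsection{Summary of Contributions}
Let $\eps$ be the variance of a skill shock and $\beta^{-2}$ the Fisher information of an even game. All statements below concern long-run averages, in units of $\beta\sqrt\eps$, as $\eps\to0$, with no sorting cost. Lower bounds hold for all population sizes, and constructions use large populations. We write $e$ for the mean-square rating error, $f$ for the mean-square skill gap in played games, and $h\le f$ for the part of $f$ that the platform cannot predict.

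\begin{itemize}
\item \textbf{An uncertainty principle.} With $n$ players per game, every policy has $e\ge1$ and $he\ge n$. Every \emph{anonymous} matchmaker, meaning one under which co-players are unpredictable, has $h\ge n$, whichever ratings it uses (Theorem~\ref{thm:anon}).

\item \textbf{The exact frontier for duels.} For $n=2$, the least $h$ compatible with $e$ solves $h-2/h=1/e$. It is attained by mixing rematches with fresh opponents (Theorem~\ref{thm:duel}). The optimal share of rematches has a phase transition (Corollary~\ref{cor:phase}).

\item \textbf{Failure of separation.} For duels, some policy has $f<2$. Hence neither anonymous matching nor the most accurate ratings can be optimal for fairness (Theorem~\ref{thm:league}). This result is qualitative: we do not find the optimal $f$.

\item \textbf{The frontier for teams.} The least $f$ compatible with $e$ is $(\sqrt n+n/e)(1+O(n^{-1/2}))$, uniformly in $e\ge1$. Separated designs thus lose a factor asymptotic to $\sqrt n$ (Theorem~\ref{thm:team}).
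\end{itemize}

\section{Microscopic Model and Information Dynamics}

\subsection{Skills, Matches, and Policies}
Games are played between two teams of size $k\ge1$. Put $n=2k$, and let the population size $N$ be a multiple of $n$.

\paragraph{Skills.}
The skill vector evolves by
\[
\rho_{t+1}=\lambda\rho_t+\sqrt\eps\,\xi_t,\qquad \lambda\in(0,1),\quad\eps=1-\lambda^2,
\]
where $\rho_0,\xi_0,\xi_1,\dots$ are independent $\mathcal N(0,I_N)$ vectors.

\paragraph{Matches and outcomes.}
A \emph{match} is a vector $b\in\{-1,0,1\}^N$ with $k$ entries of each sign. Round $t$ consists of $N/n$ matches with disjoint supports. Given the skills and the past, their outcomes are independent, with densities $p(\,\cdot\mid b\cdot\rho_t)$. We assume that $p>0$ and
\begin{equation}\label{eq:outcome}
-\partial_d^2\log p(S\mid d)=\beta^{-2}w(d),\qquad w\text{ continuous},\quad 0<w\le1,\quad w(0)=1.
\end{equation}
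Gaussian outcomes $S=d+\mathcal N(0,\beta^2)$, as in \cite{Nozawa25}, have $w\equiv1$. Bradley--Terry outcomes, $p(\pm1\mid d)=(1+\exp(\mp d))^{-1}$, have $\beta=2$ and $w(d)=\cosh^{-2}(d/2)$.

\paragraph{Policies.}
Let $\F_t$ be generated by the outcomes and the platform's random choices before round $t$. A \emph{policy} chooses round $t$ as an arbitrary measurable function of $\F_t$ and of fresh independent randomness. Set
\[
m_t=\E[\rho_t\mid\F_t],\qquad C_t=\Cov(\rho_t\mid\F_t).
\]
We call $m_t$ the \emph{ratings}. No rating algorithm has smaller mean-square error.

\paragraph{Notation.}
We write $\tr=N^{-1}\Tr$, $\|A\|_1=\tr|A|$, $\|A\|_2^2=\tr A^{\top}A$, and $\|A\|$ for the operator norm. The symbols $\av_b$ and $\av_i$ denote averages over the matches of a round and over players. Summing over the matches of round $t$, define
\[
L_t=\sum_b bb^{\top},\qquad \tL_t=\sum_b w(b\cdot\rho_t)\,bb^{\top},\qquad \bar L_t=\E[L_t\mid\F_t].
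\]
Then $0\preceq\tL_t\preceq L_t\preceq nI$, the diagonal entries of $L_t$ equal $1$, and $\av_b b^{\top}Ab=n\tr(L_tA)$. The long-run average of a process is
\[
\la x_t\ra=\lim_{T\to\infty}\frac1T\sum_{t<T}\E x_t .
\]
The limit is taken along a fixed free ultrafilter, so it always exists and is linear. No estimate depends on this choice. Finally,
\[
u=\beta\sqrt\eps,\qquad K=\sqrt\eps/\beta,\qquad\text{so that }uK=\eps .
\]
Here $u$ is the natural unit of error and $1/K$ is the learning time. We keep $n,\beta,w$ fixed and take $\eps$ small. Constants in $O(\cdot)$ never depend on $\eps$, $N$ or $t$.

\subsection{Gaussian Envelopes}
Define
\begin{equation}\label{eq:riccati}
P_0=I,\qquad P_{t+1}=\lambda^2(P_t^{-1}+\beta^{-2}L_t)^{-1}+\eps I,
\end{equation}
and define $\tP_t$ in the same way from $\tL_t$. By induction, $\eps I\preceq P_t\preceq\tP_t\preceq I$. The matrix $P_t$ is $\F_t$-measurable, whereas $\tP_t$ also depends on past skills.

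\begin{proposition}[Envelopes of the posterior]\label{prop:env}
Under every policy, the law of $\rho_t$ given $\F_t$ is log-concave, and
\[
P_t\preceq C_t\preceq\E[\tP_t\mid\F_t].
\]
In particular, $C_t=P_t$ for Gaussian outcomes.
\end{proposition}

\begin{proof}
Matches are chosen from observed data. Hence the density of $(\rho_0,\dots,\rho_t)$ given $\F_t$, say $\exp(-U)$, is proportional to the prior times the likelihoods of the observed outcomes. By \eqref{eq:outcome},
\[
\nabla^2U=Q+\beta^{-2}\operatorname{diag}(\tL_0,\dots,\tL_{t-1},0)\preceq Q+\beta^{-2}\operatorname{diag}(L_0,\dots,L_{t-1},0),
\]
where $Q$ is the prior precision. Both sides are posterior precisions of linear Gaussian models. By the Kalman recursion, the last diagonal blocks of their inverses are $\tP_t$ and $P_t$. The Cram\'er--Rao and Brascamp--Lieb inequalities \cite{TMN,BL} state that, under such a strongly log-concave density,
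\[
(\E\nabla^2U)^{-1}\preceq\Cov\preceq\E\bigl[(\nabla^2U)^{-1}\bigr].
\]
Taking last blocks gives the bounds. Marginals of log-concave laws are log-concave \cite{BL}.
\end{proof}

\subsection{Balance Laws}
The state variable of our analysis is the scaled precision $J_t=uP_t^{-1}$. We also put $\tJ_t=u\tP_t^{-1}$.

\begin{proposition}[Balance laws]\label{prop:bal}
Under every policy, $\|J_t\|\le\kappa:=\sqrt n+u$, and
\begin{align}
J_{t+1}&=J_t+K(L_t-J_t^2)+O(\eps)\quad\text{in operator norm},\label{eq:ode}\\
\la\tr J_t^2\ra&=\la\tr L_t\ra+O(\sqrt\eps),\label{eq:energy}\\
\la\tr L_tP_t\ra&=u\la\tr J_t\ra+O(\eps).\label{eq:entropy}
\end{align}
The same statements hold for $(\tJ,\tL,\tP)$. The constants depend only on $n$ and $\beta$.
\end{proposition}

\begin{proof}
We use only $0\preceq L_t\preceq nI$. With $Z_t=J_t+KL_t$, recursion \eqref{eq:riccati} reads
\begin{equation}\label{eq:Z}
J_{t+1}=Z_t(\lambda^2I+KZ_t)^{-1}.
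\end{equation}
We have $J_0=uI$. If $\|J_t\|\le\kappa$, then $\|J_{t+1}\|\le(\kappa+Kn)/(\lambda^2+K\kappa)$, which is at most $\kappa$ because $u\kappa+n\le\kappa^2$. Expanding \eqref{eq:Z} gives \eqref{eq:ode}. Taking traces and averaging gives \eqref{eq:energy}.

For \eqref{eq:entropy}, let $X_t=\beta^{-2}P_t^{1/2}L_tP_t^{1/2}$. Determinants in \eqref{eq:Z} give
\[
\tr\log J_{t+1}-\tr\log J_t=\tr\log(I+X_t)-K\tr J_t+O(\eps).
\]
Since $uI\preceq J_t\preceq\kappa I$, the left side averages to zero. It remains to replace $\log(I+X_t)$ by $X_t$. The reduction of variance in round $t$ is
\begin{equation}\label{eq:Delta}
\begin{aligned}
\Delta_t&:=P_t-(P_t^{-1}+\beta^{-2}L_t)^{-1}\\
&=P_tL_t^{1/2}\bigl(\beta^2I+L_t^{1/2}P_tL_t^{1/2}\bigr)^{-1}L_t^{1/2}P_t\succeq\frac{P_tL_tP_t}{\beta^2+n}.
\end{aligned}
\end{equation}
Averaging the trace of \eqref{eq:riccati} gives $\lambda^2\la\tr\Delta_t\ra\le\eps$. Therefore
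\[
0\le\la\tr X_t-\tr\log(I+X_t)\ra\le\la\tr X_t^2\ra\le n\beta^{-4}\la\tr P_tL_tP_t\ra=O(\eps).
\]
Since $\beta^2K=u$, this proves \eqref{eq:entropy}.
\end{proof}

\begin{remark}[Interpretation]
In \eqref{eq:entropy}, the left side measures the information supplied by games and the right side the entropy produced by drift. By \eqref{eq:energy}, the mean square of the eigenvalues of $J_t$ is close to $1$ whatever the platform does. Accuracy asks for a small $\tr J_t^{-1}$, hence for equal eigenvalues. Fairness asks for a small $\tr J_t$, hence for unequal ones.
\end{remark}

\section{Optimal Matchmaking and Asymptotic Analysis}

\subsection{The Design Problem}
The \emph{rating error} is $E=\la\tr C_t\ra$. The \emph{total mismatch} $F=\la\av_b(b\cdot\rho_t)^2\ra$ splits into a \emph{visible} and a \emph{hidden} part:
\[
F=V+H,\qquad V=\la\av_b(b\cdot m_t)^2\ra,\qquad H=n\la\tr L_tC_t\ra .
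\]
The hidden mismatch is the error of the best forecast of the skill gap. It is what remains if the platform gives each game its best handicap. For duels, $1-F/2$ is the mean product of opponents' skills, which is the match utility of \cite{Nozawa25}.

\begin{definition}[Designs]
A \emph{design} is a sequence of values $\eps\downarrow0$, population sizes and policies along which $(F,H,E)/u$ converges to some $(f,h,e)\in[0,\infty]^3$. Let $q_{ij,t}$ be the probability, given $\F_t$, that $i$ and $j$ take part in the same match of round $t$. The design is \emph{anonymous} if $\la\av_i\sum_{j\ne i}q_{ij,t}^2\ra\to0$.
\end{definition}

The noisy rank matching of \cite{Nozawa25} is anonymous in the mean-field limit, whichever ratings are fed into it (Appendix~\ref{app:rank}). At the steady state of the optimal filter of \cite{Nozawa25}, the error $E$ solves $\eps(1-E)=\lambda^2E^2/(\beta^2+2E)$, and the forecast error of the gap is $2E$. That design therefore sits at $(h,e)=(2,1)$.

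\subsection{Mixing Policies}\label{sec:mix}
We first collect the tools for our constructions. The symbol $o_N(1)$ denotes a term that tends to zero as $N\to\infty$ at fixed $\eps$, uniformly in $t$. In each construction we take $N$ so large, depending on $\eps$, that these terms are at most $\eps^2$. Constants may now depend on $w$ and on the fixed parameters of the construction.

\paragraph{Sorting.}
Sort any set of players by rating and cut it into consecutive blocks of size at most $3\sqrt N$. For $r\in\{2,4\}$,
\begin{equation}\label{eq:sort}
\E\,\frac1N\sum_{\text{blocks}}(\text{size})(\text{range of ratings})^r\le\frac{3}{\sqrt N}\,\E\bigl(2\max_i|m_{i,t}|\bigr)^r=o_N(1),
\end{equation}
since $\E\max_i|m_{i,t}|^r\le\E\max_i|\rho_{i,t}|^r=O((\log N)^{r/2})$.

In a \emph{shuffled round}, all players are sorted and cut into blocks whose sizes are multiples of $n$ in $[\sqrt N,3\sqrt N]$. Each block is then split into matches uniformly at random. Such a round has visible mismatch $o_N(1)$ and $\max_{i\ne j}q_{ij,t}=o_N(1)$. Since $\sum_{j\ne i}q_{ij,t}=n-1$, the conditional mean of $L_t$ is within $o_N(1)$ of $I$ in $\|\cdot\|_2$. A policy is \emph{$\alpha$-mixing} if an independent coin makes each round a shuffled round with probability $\alpha$.

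\paragraph{Windows.}
Divide time into windows of $T=\lceil\tau/K\rceil$ rounds, and let $s=s(t)$ be the first round of the window containing $t$. The vectors $\nu_t=m_{t+1}-\lambda m_t$ are martingale differences, so $\E|m_{t+1}|^2=\lambda^2\E|m_t|^2+\E|\nu_t|^2$. Hence $\la\av_i\nu_{i,t}^2\ra=\eps\la\av_im_{i,t}^2\ra\le\eps$. By orthogonality,
\begin{equation}\label{eq:drift}
\la\av_i(m_{i,t}-\lambda^{t-s}m_{i,s})^2\ra\le T\eps\le\tau u+\eps .
\end{equation}

The next two lemmas are proved in Appendices~\ref{app:transfer} and~\ref{app:avg}. In both, $\alpha\in(0,1]$ is fixed, $\eps\to0$, and the policies are $\alpha$-mixing.

\begin{lemma}[Reduction to Gaussian outcomes]\label{lem:transfer}
For all sufficiently large $t$, the quantities $\E\tr P_t^2$, $\E\tr C_t^2$ and $\E\tr\tP_t^2$ are $O(u^2)$. If moreover $V\to0$, then $\la\|C_t-P_t\|_1\ra=o(u)$.
\end{lemma}

\begin{lemma}[Averaging]\label{lem:avg}
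Suppose that $V\to0$ and $\tau\to\infty$. Suppose that each window has an $\F_s$-measurable matrix $\Lambda_s$ with $\alpha I\preceq\Lambda_s\preceq nI$ and $\E\|\bar L_t-\Lambda_s\|_2=o_N(1)$. Then $\la\|C_t/u-\Lambda_s^{-1/2}\|_1\ra\to0$. In particular,
\[
H/u=n\la\tr\Lambda_s^{1/2}\ra+o(1),\qquad E/u=\la\tr\Lambda_s^{-1/2}\ra+o(1).
\]
\end{lemma}

\subsection{The Uncertainty Principle and Anonymous Designs}

\begin{theorem}[Limits of separated designs]\label{thm:anon}
Let $n\ge2$ be even.
\begin{enumerate}
\item Every design has $e\ge1$, $h\ge\sqrt n$ and $he\ge n$.
\item Every anonymous design has $f\ge h\ge n$, and some anonymous design has $f=h=n$ and $e=1$.
\item For Gaussian outcomes, every design has $h\le n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Pass to a subsequence along which $\la\tr J_t\ra\to x$. Since $\tr L_t=1$, \eqref{eq:energy} and the bounds $(\tr J_t)^2\le\tr J_t^2\le\kappa\tr J_t$ give $n^{-1/2}\le x\le1$. Proposition~\ref{prop:env}, \eqref{eq:entropy} and Jensen's inequality give
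\begin{equation}\label{eq:basic}
h\ge nx,\qquad e\ge\limsup\la\tr J_t^{-1}\ra\ge1/x .
\end{equation}
This proves (1). For Gaussian outcomes $h=nx$, which proves (3).

For an anonymous design, $\la\|\bar L_t-I\|_2\ra\to0$, because $|(\bar L_t)_{ij}|\le q_{ij,t}$ off the diagonal. Using $J^{-1}\succeq2I-J$ and $\bar L_t\succeq0$,
\[
\frac H{nu}\ge\la\tr\bar L_tJ_t^{-1}\ra\ge2-\la\tr J_t\ra-\kappa\la\|\bar L_t-I\|_2\ra\longrightarrow2-x\ge1 .
\]
Finally, if every round is shuffled, then $V=o_N(1)$ and Lemma~\ref{lem:avg} applies with $\Lambda_s=I$.
\end{proof}

Thus $f\ge n$ follows from either half of the separation principle: making the ratings as accurate as possible ($e=1$), or matching anonymously. For Gaussian outcomes, no policy has a larger hidden mismatch than these do.

\subsection{The Exact Frontier for Duels}
For duels the bound $he\ge2$ is sharp only at $e=1$. The exact answer uses the fact that comparisons create only positive correlations.

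\begin{theorem}[Frontier for duels]\label{thm:duel}
Let $n=2$. Every design satisfies $e\ge1$ and
\begin{equation}\label{eq:frontier}
h-\frac2h\ge\frac1e .
\end{equation}
Conversely, for each $e\in[1,\infty]$ there is a design with this value of $e$, with equality in \eqref{eq:frontier}, and with $V\to0$. For $e<\infty$ one can have $V=O(\tau u)$, where $\tau\to\infty$ arbitrarily slowly.
\end{theorem}

\begin{proof}
\textbf{Step 1 (Sign structure).}
A \emph{Stieltjes matrix} is a positive definite matrix with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative. If $J_t$ is Stieltjes, then so are $Z_t$ and $\lambda^2I+KZ_t$, since $n=2$. By \eqref{eq:Z},
\[
KJ_{t+1}=I-\lambda^2(\lambda^2I+KZ_t)^{-1},
\]
so $J_{t+1}$ is Stieltjes too. By induction this holds for all $t$.

\medskip\noindent\textbf{Step 2 (A matrix inequality).}
Let $J$ be Stieltjes, and put $d_i=J_{ii}$ and $v_i=(J^2)_{ii}$. We claim that
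\begin{equation}\label{eq:stieltjes}
\frac1{\tr J^{-1}}\le\av_i\Bigl(2d_i-\frac{v_i}{d_i}\Bigr).
\end{equation}
Let $D=\operatorname{diag}(d_i)$ and $A=I-D^{-1/2}JD^{-1/2}$. The matrix $A$ is entrywise nonnegative, has zero diagonal, and has all eigenvalues below $1$. By Perron--Frobenius its spectral radius is below $1$. Hence
\[
d_i(J^{-1})_{ii}=\sum_{r\ge0}(A^r)_{ii}\ge\sum_{r\ge0}\bigl((A^2)_{ii}\bigr)^r=\frac1{1-(A^2)_{ii}} .
\]
That is, $1/(J^{-1})_{ii}\le d_i-\sum_{j\ne i}J_{ij}^2/d_j$. Sum over $i$ and use $\sum_{i\ne j}J_{ij}^2=v_j-d_j^2$ for each $j$. Since $1/\tr J^{-1}\le\av_i1/(J^{-1})_{ii}$, this gives \eqref{eq:stieltjes}.

\medskip\noindent\textbf{Step 3 (A balance law for each player).}
The diagonal of \eqref{eq:ode} reads
\[
d_{i,t+1}=d_{i,t}+K(1-v_{i,t})+O(\eps).
\]
For small $\eps$ we have $\|J_t\|\le2$, so $v_{i,t}\le2d_{i,t}$. Thus $d_{i,t+1}\ge(1-2K)d_{i,t}+K-O(\eps)$, and $d_{i,t}\ge1/4$ after a deterministic time. From then on,
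\[
\log d_{i,t+1}-\log d_{i,t}=K\,\frac{1-v_{i,t}}{d_{i,t}}+O(\eps).
\]
Averaging gives $\la\av_iv_{i,t}/d_{i,t}\ra=\la\av_i1/d_{i,t}\ra+O(\sqrt\eps)$. With \eqref{eq:stieltjes} and Jensen's inequality,
\[
\frac1{\la\tr J_t^{-1}\ra}\le\Bigl\la\frac1{\tr J_t^{-1}}\Bigr\ra\le2\la\tr J_t\ra-\frac1{\la\tr J_t\ra}+O(\sqrt\eps).
\]
In the notation of \eqref{eq:basic}, $1/e\le2x-1/x\le h-2/h$.

\medskip\noindent\textbf{Step 4 (Attainment).}
Fix $\alpha\in(0,1]$, and let $\tau\to\infty$ with $\tau\le\eps^{-1/8}$. At the start of each window, sort the players and declare ranks $(1,2),(3,4),\dots$ to be partners. Each round is shuffled with probability $\alpha$. Otherwise all players meet their partners.

By \eqref{eq:sort} and \eqref{eq:drift}, $V=O(\tau u)\to0$. Lemma~\ref{lem:avg} applies with $\Lambda_s=\alpha I+(1-\alpha)\sum bb^{\top}$, the sum running over partner pairs. Half of the eigenvalues of $\Lambda_s$ equal $2-\alpha$ and the others equal $\alpha$. Therefore
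\begin{equation}\label{eq:param}
h=\sqrt{2-\alpha}+\sqrt\alpha,\qquad e=\frac12\Bigl(\frac1{\sqrt{2-\alpha}}+\frac1{\sqrt\alpha}\Bigr)=\frac h{h^2-2}.
\end{equation}
As $\alpha$ ranges over $(0,1]$, $e$ ranges over $[1,\infty)$. A diagonal sequence with $\alpha\downarrow0$ gives $e=\infty$.
\end{proof}

The frontier runs from the mean-field point $(h,e)=(2,1)$ to $(\sqrt2,\infty)$. Since $V\to0$, the correlation between opponents' ratings tends to $1$ all along it. These policies look perfectly sorted to a mean-field observer, yet they learn at different rates.

\begin{corollary}[Phase transition in rematching]\label{cor:phase}
Let $n=2$ and $\mu>0$. The minimum of $h+\mu e$ over all designs is attained by the policy of Step~4. The optimal share of rematches $1-\alpha$ is zero for $\mu\ge2/3$. For $\mu<2/3$ it equals $\sqrt{1-y^2/4}>0$, where $y=(\mu+\sqrt{\mu^2+16\mu})/2$.
\end{corollary}

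\begin{proof}
We minimize the strictly convex function $h+\mu h/(h^2-2)$ on $(\sqrt2,2]$. With $y=h^2-2$, its derivative is $1-\mu(y+4)/y^2$. At $h=2$ this equals $1-3\mu/2$, and it vanishes when $y^2=\mu(y+4)$. By \eqref{eq:param}, $y=2\sqrt{1-(1-\alpha)^2}$.
\end{proof}

\subsection{Failure of Separation for the Total Mismatch}
Partners' ratings drift apart during a window, and the construction above does not keep $V/u$ bounded. One might suspect that the visible mismatch always cancels the hidden gain. It does not. In a league of size $M$ the gain is of order $1/M$, whereas rating gaps cost only $O(1/M^2)$.

\begin{theorem}[Finite leagues beat the mean field]\label{thm:league}
For $n=2$ there is a design with $f<2$. It is strictly fairer than every anonymous design and than every design with $e=1$.
\end{theorem}

\begin{proof}
\textbf{Step 1 (The policy).}
Fix an even integer $M$ dividing $N$, and put $\alpha=1/100$, $\tau=16$ and $g=1600/M$. At the start of each window, sort the players and cut them into leagues of $M$ consecutive ranks. Each round is shuffled with probability $\alpha$.

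In any other round, sort each league by current rating and provisionally pair ranks $(1,2),(3,4),\dots$. Keep the pairs whose rating gap is at most $g\sqrt u$. Pool the rejected players of all leagues, sort them, and pair them consecutively. By \eqref{eq:sort}, $V\le g^2u+o_N(1)$.

\medskip\noindent\textbf{Step 2 (Most games stay inside a league).}
Let $\phi_t$ be the fraction of matches between different leagues. Let $\sqrt u\,x_{i,t}$ be $m_{i,t}$ minus $\lambda^{t-s}$ times the mean rating of $i$'s league at time $s$. By \eqref{eq:sort} and \eqref{eq:drift}, $\la\av_ix_{i,t}^2\ra\le16+o(1)$.

In one league, the rejected pairs span non-overlapping intervals of length greater than $g$ on the $x$-axis. At most $40/g$ of these lie in $[-20,20]$. Each of the others has a player with $|x_{i,t}|>20$. Hence
\[
\la\phi_t\ra\le\alpha+\frac{80}{gM}+\frac{2\cdot16}{400}+o(1)=0.14+o(1).
\]

\medskip\noindent\textbf{Step 3 (League averages are poorly known).}
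Let $\Pi$ be the orthogonal projection onto the span of the league indicators of the current window. It has rank $N/M$. A match has $|\Pi b|^2=2/M$ if it joins two leagues, and $\Pi b=0$ otherwise. So $M\tr(\Pi L_t)=\phi_t$.

Put $z_t=M\tr(\Pi J_t)\in[0,\kappa]$. By Jensen's inequality, $M\tr(\Pi J_t^2)\ge z_t^2$. Multiply \eqref{eq:ode} by $M\Pi$, take traces, and sum over a window with $\Pi$ fixed. This yields
\[
\la z_t^2\ra\le\la\phi_t\ra+\kappa/\tau+o(1)\le0.14+\sqrt2/16+o(1)<1/4 .
\]
Consequently $\la z_t\ra\le1/2$, and
\[
\la\tr(J_t-I)^2\ra\ge\la\tr\Pi(J_t-I)^2\ra\ge\frac{\la(z_t-1)^2\ra}M\ge\frac1{4M}.
\]

\medskip\noindent\textbf{Step 4 (Conclusion).}
Lemma~\ref{lem:transfer}, \eqref{eq:entropy} and \eqref{eq:energy} give
\[
H/u=2\la\tr J_t\ra+o(1)=2-\la\tr(J_t-I)^2\ra+o(1).
\]
Along a subsequence we obtain a design with $f\le2-1/(4M)+(1600/M)^2$. This is below $2$ for large $M$. The last assertion follows from Theorem~\ref{thm:anon}.
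\end{proof}

The margin certified by this proof is tiny. It shows that the optimal $f$ for duels lies in $[\sqrt2,2)$, but does not locate it.

\subsection{The Frontier for Teams}
In team games the failure is large, because a few substitutes can remove the visible imbalance of a lobby that otherwise stays together. Let $f_n(e)$ be the infimum of $f$ over designs whose limiting rating error is at most $e$.

\begin{theorem}[Frontier for teams]\label{thm:team}
For every even $n\ge4$ and every $e\in[1,\infty]$,
\begin{equation}\label{eq:team}
\frac ne+\frac{n(1-1/e^{2})}{\sqrt n+2/e}\ \le\ f_n(e)\ \le\ \frac ne+\min\bigl\{\sqrt n+6,\ \sqrt{2n}\bigr\}.
\end{equation}
Hence $f_n(e)=(\sqrt n+n/e)(1+O(n^{-1/2}))$, uniformly in $e$. The best anonymous design, which has $f=n$, is worse than the optimum $f_n(\infty)$ by a factor $(1+O(n^{-1/2}))\sqrt n$.
\end{theorem}

\begin{proof}
\textbf{Step 1 (Lower bound).}
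For $e=\infty$ this is Theorem~\ref{thm:anon}. Otherwise put $a=1/e$. Each eigenvalue $j$ of $J_t$ lies in $(0,\kappa]$, so $(\kappa-j)(j-a)^2/j\ge0$. Equivalently,
\[
(\kappa+2a)\,j\ge j^2+a^2+2a\kappa-\kappa a^2/j .
\]
Average over the spectrum and over time. By \eqref{eq:energy} and \eqref{eq:basic},
\[
(\sqrt n+2a)\,x\ge1+a^2+a\sqrt n=a(\sqrt n+2a)+1-a^2 .
\]
Since $f\ge nx$, the lower bound follows.

For the upper bounds we may assume $e<\infty$, since $f_n$ is nonincreasing and we can then let $e\to\infty$. We use $\alpha$-mixing policies with $\alpha=1/e^2$ and $\tau=\eps^{-1/8}$. As $\Lambda_s\succeq\alpha I$, Lemma~\ref{lem:avg} will give rating error at most $e$.

\medskip\noindent\textbf{Step 2 (Fixed teams).}
Divide the players permanently into teams of size $k$. In a round that is not shuffled, sort the teams by total rating. Cut them into blocks containing an even number of teams between $\sqrt N$ and $3\sqrt N$, and pair teams uniformly at random within blocks. As in \eqref{eq:sort}, $V=o_N(1)$.

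Lemma~\ref{lem:avg} applies with $\Lambda_s=\alpha I+(1-\alpha)\sum_A\mathbf 1_A\mathbf 1_A^{\top}$, the sum running over teams. It gives
\[
f=2\sqrt{\alpha+(1-\alpha)k}+(n-2)\sqrt\alpha\le\sqrt{2n}+n/e .
\]

\medskip\noindent\textbf{Step 3 (Lobbies with two substitutes).}
Designate a fixed set of $2N/n$ players as substitutes. At the start of each window, sort the other players and cut them into $N/n$ groups of $n-2$ consecutive ranks. Split group $\ell$ into two sides of size $k-1$, and let $b_\ell^\circ$ be its signed indicator.

In a round that is not shuffled, group $\ell$ plays with one substitute on each side. Let $c_\ell=b_\ell^\circ\cdot m_t$, and draw independent $Y_\ell\sim\mathcal N(0,1)$. Post a vacancy with target rating $Y_\ell-c_\ell/2$ on the positive side, and one with target $Y_\ell+c_\ell/2$ on the negative side. Meeting both targets would balance the match exactly. Assign substitutes to vacancies in rank order. Then permute the substitutes uniformly within consecutive blocks of sizes in $[\sqrt N,3\sqrt N]$.

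Appendix~\ref{app:sub} shows that
\begin{equation}\label{eq:sub}
V\le4\la\av_{i\in\mathrm{sub}}(C_t)_{ii}\ra+o(u),
\end{equation}
where the average is over substitutes. By Lemma~\ref{lem:transfer}, $V\to0$.

After the final permutation, a substitute shares a match with any given player with probability at most $2/(\sqrt N-1)$. So Lemma~\ref{lem:avg} applies with
\[
\Lambda_s=\alpha I+(1-\alpha)\Bigl(\sum_\ell b_\ell^\circ(b_\ell^\circ)^{\top}+\Pi_{\mathrm{sub}}\Bigr),
\]
where $\Pi_{\mathrm{sub}}$ projects onto the substitutes' coordinates. On those coordinates $\Lambda_s$ is the identity. Hence $\la\av_{i\in\mathrm{sub}}(C_t)_{ii}\ra=u+o(u)$, and $V\le4u+o(u)$. On each group, $\Lambda_s$ has one eigenvalue $\alpha+(1-\alpha)(n-2)$ and $n-3$ eigenvalues $\alpha$. Thus, along a subsequence,
\[
f\le4+\sqrt{\alpha+(1-\alpha)(n-2)}+2+(n-3)\sqrt\alpha\le\sqrt n+6+n/e .
\]

\medskip\noindent\textbf{Step 4 (Asymptotics).}
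The left side of \eqref{eq:team} is at least $\sqrt n+n/e-(\sqrt n+2)/e$. Both bounds are therefore $(\sqrt n+n/e)(1+O(n^{-1/2}))$.
\end{proof}

\begin{remark}[Five against five]
For $n=10$, every anonymous design has $f\ge10$, while the optimum lies between $\sqrt{10}\approx3.16$ and $\sqrt{20}\approx4.47$. Keeping teams together more than halves the mean-square skill gap. The price is paid in the accuracy of individual ratings.
\end{remark}

\section{Conclusion}
We have studied the joint design of ratings and matchmaking over all policies, for slowly drifting Gaussian skills and outcomes satisfying \eqref{eq:outcome}. There are three conclusions.
\begin{enumerate}
\item \emph{Accuracy and fairness compete.} Games must supply the information that drift destroys, and a game is informative only to the extent that its skill gap is uncertain.
\item \emph{The mean-field optimum is an endpoint.} It gives the best ratings. A platform that values fairness alone does strictly better by letting players meet again.
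\item \emph{The stakes grow with team size.} Separation loses a factor asymptotic to $\sqrt n$, and persistent lobbies with two substitutes are asymptotically optimal.
\end{enumerate}
The exact optimal total mismatch for duels remains open. So do the frontier at a fixed drift rate and the effects of sorting costs, discounting and player turnover.

\appendix
\section{Estimates for the Constructions}\label{app}

We use the following consequence of Borell's lemma \cite{Borell}. A centered log-concave real random variable $X$ satisfies $\E X^4\le c_0(\E X^2)^2$ and $\E X^6\le c_0(\E X^2)^3$, with a universal constant $c_0$.

\subsection{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}
The function $A\mapsto\tr A^r$, $r\ge1$, is increasing and convex on positive matrices. So Proposition~\ref{prop:env} gives
\begin{equation}\label{eq:mom}
\E\tr P_t^r\le\E\tr C_t^r\le\E\tr\tP_t^r .
\end{equation}

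\subsubsection*{Second moments.}
Let $y_t=\E\tr\tP_t^2\in[\eps^2,1]$. Define $\widetilde\Delta_t$ from $(\tP_t,\tL_t)$ as in \eqref{eq:Delta}, and put $\tP_t^+=\tP_t-\widetilde\Delta_t$. Then
\[
\tr\tP_t^2-\tr(\tP_t^+)^2=\tr\widetilde\Delta_t(\tP_t+\tP_t^+)\ge\tr\widetilde\Delta_t\tP_t\ge\frac{\tr\tL_t\tP_t^3}{\beta^2+n}.
\]
Since $\tP_{t+1}=\lambda^2\tP_t^++\eps I$,
\begin{equation}\label{eq:y}
y_{t+1}\le y_t-\frac{\E\tr\tL_t\tP_t^3}{\beta^2+n}+2\eps\sqrt{y_t}+\eps^2 .
\end{equation}

Fix $R$ with $c_0n^4R^{-6}\le1/2$, and let $w_R=\min_{|d|\le R+1}w(d)>0$. Call a match \emph{bad} if $|b\cdot\rho_t|>R+1$. Given $\F_t$ and the round, the variable $b\cdot(\rho_t-m_t)$ is centered and log-concave. So the match is bad with probability at most
\[
(b\cdot m_t)^2+c_0R^{-6}(b^{\top}C_tb)^3 .
\]
Jensen's inequality gives $\av_b(b^{\top}C_tb)^3\le n^3\tr L_tC_t^3\le n^4\tr C_t^3$. By \eqref{eq:mom}, the expected fraction of bad matches in a shuffled round is at most $\frac12\E\tr\tP_t^3+o_N(1)$.

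Since $\tP_t\preceq I$,
\[
\tr\tL_t\tP_t^3\ge w_R\bigl(\tr L_t\tP_t^3-\text{fraction of bad matches}\bigr).
\]
The randomness used in round $t$ is independent of $(\F_t,\tP_t)$. Hence, conditionally on the round being shuffled, $\E\tr L_t\tP_t^3=\E\tr\tP_t^3+o_N(1)$. Other rounds contribute a nonnegative amount to $\E\tr\tL_t\tP_t^3$. Thus
\[
\E\tr\tL_t\tP_t^3\ge\tfrac12\alpha w_R\,\E\tr\tP_t^3-o_N(1)\ge\tfrac12\alpha w_R\,y_t^{3/2}-o_N(1).
\]
As $\sqrt{y_t}\ge\eps$, \eqref{eq:y} becomes $y_{t+1}\le y_t+\sqrt{y_t}\,(4\eps-cy_t)$ for a constant $c>0$. When $y_t\ge5\eps/c$, the sequence drops by at least $\eps^2$. It never rises by more than $4\eps$. So eventually $y_t\le5\eps/c+4\eps=O(u^2)$.

\subsubsection*{The envelopes merge.}
We now have $H\le n^2\la\tr C_t\ra=O(u)$. If $V\to0$, then $F\to0$. By continuity of $w$ and Markov's inequality,
\[
\la\tr(L_t-\tL_t)\ra=\la\av_b(1-w(b\cdot\rho_t))\ra\to0 .
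\]
Since $0\preceq\tJ_t\preceq J_t$, we have $\tr(J_t-\tJ_t)^2\le\tr J_t^2-\tr\tJ_t^2$. Applying \eqref{eq:energy} to both recursions gives $\la\|J_t-\tJ_t\|_2^2\ra\to0$.

For any $\delta>0$, the resolvent identity gives
\[
\tr(\tJ_t^{-1}-J_t^{-1})\le\tr\bigl(\tJ_t^{-1}-(J_t+\delta I)^{-1}\bigr)\le\delta\tr\tJ_t^{-2}+\delta^{-2}\|J_t-\tJ_t\|_2 .
\]
Here $\la\tr\tJ_t^{-2}\ra=O(1)$ by the first part. Letting $\eps\to0$ and then $\delta\to0$, we get $\la\tr(\tP_t-P_t)\ra=o(u)$. By Proposition~\ref{prop:env}, this quantity bounds $\la\|C_t-P_t\|_1\ra=\la\tr(C_t-P_t)\ra$. \qed

\subsection{Proof of Lemma~\ref{lem:avg}}\label{app:avg}
Fix a window and put $\Sigma=\Lambda_s^{1/2}$. For $t$ in the window, \eqref{eq:ode} and conditioning on $\F_t$ give
\[
\E\|J_{t+1}-\Sigma\|_2^2-\E\|J_t-\Sigma\|_2^2=-2K\,\E\tr\bigl[(J_t-\Sigma)(J_t^2-\Sigma^2)\bigr]+O(\eps).
\]
By cyclicity, the trace on the right equals $\tr[(J_t-\Sigma)^2(J_t+\Sigma)]$, which is at least $\sqrt\alpha\,\|J_t-\Sigma\|_2^2$. Sum over the window. The boundary terms are $O(1)$, so
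\[
\la\|J_t-\Lambda_s^{1/2}\|_2^2\ra=O(1/\tau+\sqrt\eps)\to0 .
\]
Now $J_t^{-1}-\Sigma^{-1}=J_t^{-1}(\Sigma-J_t)\Sigma^{-1}$, and $\la\|J_t^{-1}\|_2^2\ra=O(1)$ by Lemma~\ref{lem:transfer}. The Cauchy--Schwarz inequality yields $\la\|P_t/u-\Lambda_s^{-1/2}\|_1\ra\to0$. Lemma~\ref{lem:transfer} lets us replace $P_t$ by $C_t$. The formula for $E$ follows at once, and that for $H$ follows from $H=n\la\tr\bar L_tC_t\ra$. \qed

\subsection{Proof of the Substitute Estimate \eqref{eq:sub}}\label{app:sub}
Consider a round that is not shuffled. The visible imbalance of a match is the difference of its two substitutes' deviations from their targets. Hence $\av_b(b\cdot m_t)^2$ is at most four times the mean squared deviation.

Let $\mu_{\mathrm{sub}}$ and $\mu_{\mathrm{vac}}$ be the empirical laws of the substitutes' ratings and of the targets. Assignment in rank order has mean squared deviation $W_2^2(\mu_{\mathrm{sub}},\mu_{\mathrm{vac}})$, where $W_2$ is the quadratic Wasserstein distance. By \eqref{eq:sort}, the final permutation changes the root mean square by $o_N(1)$. We compare both laws with $\gamma=\mathcal N(0,1)$.

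\subsubsection*{Sampling errors.}
For laws on $\mathbb R$ with distribution functions $G_1,G_2$,
\begin{equation}\label{eq:W}
W_2^2\le4\int|x|\,|G_1(x)-G_2(x)|\,dx .
\end{equation}
This follows by applying $(x-y)^2\le2\bigl|x|x|-y|y|\bigr|$ to the quantile coupling. Suppose that $G_1$ is the empirical distribution of $N/n$ conditionally independent pairs of points, that $G_2$ is its conditional mean, and that $G_2$ has bounded expected fourth moment. Then $\E|G_1(x)-G_2(x)|=O(\min\{N^{-1/2},x^{-4}\})$, and \eqref{eq:W} gives $\E W_2^2=o_N(1)$.

\subsubsection*{The substitutes.}
Their true skills are independent with law $\gamma$. Coupling each rating with the corresponding skill gives
\[
\bigl(\E W_2^2(\mu_{\mathrm{sub}},\gamma)\bigr)^{1/2}\le\bigl(\E\av_{i\in\mathrm{sub}}(C_t)_{ii}\bigr)^{1/2}+o_N(1).
\]

\subsubsection*{The targets.}
Let $\gamma_c=\frac12\mathcal N(c/2,1)+\frac12\mathcal N(-c/2,1)$. Given $\F_t$, the mean of $\mu_{\mathrm{vac}}$ is $\bar\mu=\av_\ell\gamma_{c_\ell}$. Since $\E\av_\ell c_\ell^4\le3n^4$, we have $\E W_2^2(\mu_{\mathrm{vac}},\bar\mu)=o_N(1)$.

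Talagrand's inequality \cite{Talagrand} states that $W_2^2(\cdot,\gamma)\le2\,\mathrm{KL}(\cdot\,\|\gamma)$. Hence
\[
W_2^2(\gamma_c,\gamma)\le2\log\int\Bigl(\frac{d\gamma_c}{d\gamma}\Bigr)^2d\gamma=2\log\cosh(c^2/4)\le c^4/16 .
\]
By convexity, $W_2^2(\bar\mu,\gamma)\le\av_\ell c_\ell^4/16$. To bound this, write
\[
c_\ell=\lambda^{t-s}\,b_\ell^\circ\cdot m_s+\E\bigl[b_\ell^\circ\cdot(\rho_t-\lambda^{t-s}m_s)\bigm|\F_t\bigr].
\]
The first term contributes $o_N(1)$ to $\E\av_\ell c_\ell^4$, by \eqref{eq:sort}. Given $\F_s$, the variable inside the conditional expectation is centered and log-concave, with variance at most $(b_\ell^\circ)^{\top}C_sb_\ell^\circ+nT\eps$. Jensen's inequality, Borell's bound and Lemma~\ref{lem:transfer} therefore give, for large $s$,
\[
\E\av_\ell c_\ell^4=O\bigl(\E\tr C_s^2+(T\eps)^2\bigr)+o_N(1)=O(\eps^{3/4})=o(u).
\]

The triangle inequality for $W_2$ now proves \eqref{eq:sub}, since $\la\av_{i\in\mathrm{sub}}(C_t)_{ii}\ra=O(u)$ and shuffled rounds contribute $o_N(1)$ to $V$. \qed

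\subsection{Anonymity of Noisy Rank Matching}\label{app:rank}
Let $X_i$ be any $\F_t$-measurable ratings, normalized so that $\av_iX_i^2=1$, and fix $\eta\in[0,1)$. The rule of \cite{Nozawa25} splits the players at random into two halves. Players in the first half receive scores $\eta X_i+\sqrt{1-\eta^2}\,v_i$, with independent standard Gaussian $v_i$. The score order of the first half is matched with the rating order of the second.

At least $N/4$ players in the first half have $|X_i|\le2$. So the longest score-free subinterval of any fixed compact interval tends to zero in probability, uniformly in $X$. Given the split and the other scores, the opponent of a player $i$ in the first half is determined by the gap into which $i$'s score falls. Let $q'_{ij}$ be the probability, given $\F_t$, that $i$ is in the first half and meets $j$. It follows that $\max_jq'_{ij}\to0$, uniformly over players with $|X_i|\le R$, for each $R$. The other players form a fraction at most $R^{-2}$. Since $q_{ij,t}=q'_{ij}+q'_{ji}$,
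\[
\av_i\sum_{j\ne i}q_{ij,t}^2\le4\av_i\max_jq'_{ij}=o_N(1).
\]

\end{document}
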